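# Determination of unbounded convex functions via slopes and boundary values: a right-angle threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Omega$ be a nonempty open convex proper subset of a Hilbert space of dimension at least two. We characterize the domains $\Omega$ on which lower semicontinuous convex functions, finite on $\overline\Omega$ but not assumed bounded from below, are determined by their slopes and their boundary values. In finite dimension, determination fails if and only if the interior of the recession cone of $\Omega$ contains two orthogonal vectors. For Lipschitz functions, the same criterion holds in infinite dimension. In general, determination fails if and only if some vector in the interior of the recession cone defines a linear form with an unbounded sublevel set in $\overline\Omega$. For finite boundary data, this shows exactly when the lower bound can be removed from the Dirichlet theorem of Pérez-Aros, Salas and Vilches (Math Program 190:561–583, 2021). In particular, given a circular cone of aperture larger than $\pi/2$, we construct two distinct convex functions that have the same slope everywhere and coincide outside the cone.

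**Keywords** Slope · Determination of convex functions · Dirichlet boundary condition · Recession cone · Subgradient flows

**Mathematics Subject Classification** Primary: 26B25 · 49J52; Secondary: 35F21 · 37C10 · 47H20

## 1 Introduction

A classical theorem of Moreau and Rockafellar [14] recovers a convex lower semicontinuous function, up to a constant, from its subdifferential. In 2018, Boulmezaoud, Cieutat and Daniilidis [3] found that one number per point can be enough: a convex $\mathcal C^2$ function on a Hilbert space $\mathcal H$, if bounded from below, is determined up to a constant by the norm of its gradient. Pérez-Aros, Salas and Vilches [13] removed the smoothness assumption, using the *slope*
$$s_f(x)=\operatorname{dist}(0,\partial f(x)).$$
They also proved a Dirichlet version [13, Theorem 4.1]. It concerns convex lower semicontinuous functions that are finite and bounded from below on an open convex set $\Omega$, and whose slopes in $\Omega$ and values on $\operatorname{bd}\Omega$ are given.

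Determination by slopes has since been extended to Banach spaces [15] and to nonconvex functions on metric spaces [6,7,11], and it has been made quantitative [5]. These results rely on a lower bound, and the functions $\langle e,\cdot\rangle$ and $-\langle e,\cdot\rangle$ show that it cannot simply be omitted on the whole space. The closest work on unbounded functions is that of Daniilidis, Salas and Tapia-García [8]. They replace the lower bound by a further datum at infinity, the Crandall–Pazy direction, and prove determination on $\mathcal H$ for $\mathcal C^{1,1}_{\rm loc}$ convex functions, and also when that direction is attained. Lower bounds and data on an ideal boundary play a similar role for eikonal equations [10,12].

In this work we ask when the Dirichlet problem needs no information at infinity at all. Some restriction on $\Omega$ is necessary, since the two linear functions above agree on the boundary of a half-space. It turns out that many other domains are exceptional, and that they can be described exactly.

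For $\dim\mathcal H\ge2$, $\Omega\ne\mathcal H$, and lower semicontinuous convex functions finite on $\overline\Omega$, our main result (Theorem 4.2) gives the following: *if $\mathcal H$ is finite dimensional, or if the functions are Lipschitz, then slopes and boundary values determine the function exactly when the interior of the recession cone of $\Omega$ contains no two orthogonal vectors.* The theorem also gives the exact criterion for non-Lipschitz functions in infinite dimension, which is a different one.

Thus, in $\mathbb R^n$ with $n\ge2$, no lower bound is needed on a slab, a solid paraboloid, an orthant or a Lorentz cone. On any circular cone wider than the Lorentz cone, determination fails. Whenever it fails, our examples are convex and continuous on all of $\mathcal H$, have the same slope at every point of $\mathcal H$, and coincide outside $\Omega$.

The positive part starts from an idea of J.-B. Baillon, developed in [13]: the difference of the two functions is constant along the subgradient flow of their sum. We combine it with the asymptotic properties of flows used in [8]. In dimension at least three, the examples come from repeated Lipschitz extension across nested convex sets. These sets are chosen to steer the region where the two functions differ.

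Section 2 fixes the setting and gives the planar example. Section 3 proves the determination results. Section 4 contains the constructions in higher dimension and the main theorem.

## 2 Preliminaries and problem formulation

Throughout, $\mathcal H$ is a real Hilbert space with $\dim\mathcal H\ge2$ and closed unit ball $\mathbb B$. We write $\Gamma_0(\mathcal H)$ for the class of proper lower semicontinuous convex functions. For a closed convex set $Q$, the symbols $d_Q$ and $N_Q$ denote the distance function and the normal cone. Standard facts of convex analysis can be found in [2,4].

For $\varphi\in\Gamma_0(\mathcal H)$, let $\partial\varphi(x)^\circ$ be the subgradient of minimal norm. The slope $s_\varphi$ is lower semicontinuous, and
$$s_\varphi(x)=\sup_{y\ne x}\frac{(\varphi(x)-\varphi(y))^+}{\|x-y\|},\qquad x\in\operatorname{dom}\varphi. \tag{1}$$
Let $J^\varphi_\lambda=(\mathrm{id}+\lambda\partial\varphi)^{-1}$. If $x\in\operatorname{dom}\partial\varphi$, the vector $(x-J_\lambda^\varphi x)/\lambda$ belongs to $\partial\varphi(J^\varphi_\lambda x)$, has norm at most $s_\varphi(x)$, and converges strongly to $\partial\varphi(x)^\circ$ as $\lambda\downarrow0$. In particular,
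$$\|x-J^\varphi_\lambda x\|\le\lambda s_\varphi(x),\qquad s_\varphi(J_\lambda^\varphi x)\le s_\varphi(x). \tag{2}$$

The closure of the range of $\partial\varphi$ is convex. Its element of minimal norm, denoted by $c_\varphi$, is the *Crandall–Pazy direction* of $\varphi$. Every subgradient $\xi$ of $\varphi$ satisfies
$$\langle\xi,c_\varphi\rangle\ge\|c_\varphi\|^2,\qquad \|\xi-c_\varphi\|^2\le\|\xi\|^2-\|c_\varphi\|^2. \tag{3}$$

**Theorem 2.1** ([4, Chapter III], [1, Section 17.2], [8, Propositions 2.2 and 2.3]) *Let $\varphi\in\Gamma_0(\mathcal H)$ and $x_0\in\operatorname{dom}\varphi$. There is a unique continuous curve $x:[0,+\infty[\to\mathcal H$, locally Lipschitz on $]0,+\infty[$, such that $x(0)=x_0$, $x(t)\in\operatorname{dom}\partial\varphi$ for $t>0$, and $\dot x(t)=-\partial\varphi(x(t))^\circ$ almost everywhere. These curves, called trajectories of $\varphi$, have the following properties.*

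- (S.i) *The distance between two trajectories is nonincreasing.*
- (S.ii) *The map $t\mapsto s_\varphi(x(t))$ is nonincreasing, and $\varphi(x(t))=\varphi(x_0)-\int_0^t s_\varphi(x(\tau))^2\,d\tau$.*
- (S.iii) *As $t\to+\infty$, $\partial\varphi(x(t))^\circ\to c_\varphi$ strongly. Hence $x(t)/t\to-c_\varphi$ and $\varphi(x(t))/t\to-\|c_\varphi\|^2$.*

We also use the chain rule. If a locally Lipschitz curve $x$ lies in an open set where a convex function $\psi$ is finite and continuous, then, for almost every $t$, we have $(\psi\circ x)'(t)=\langle\xi,\dot x(t)\rangle$ for all $\xi\in\partial\psi(x(t))$.

From now on, $\Omega\neq\mathcal H$ is a nonempty open convex set, with recession cone
$$C=\{d\in\mathcal H:\ \overline\Omega+\mathbb R_+d\subset\overline\Omega\}.$$
This is a closed convex cone, $0\notin\operatorname{int}C$, and $\overline\Omega+\operatorname{int}C\subset\Omega$. If $x_k\in\overline\Omega$ and $t_k\to+\infty$, every weak cluster point of $(x_k/t_k)$ belongs to $C$.

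**Definition 2.1** A *Dirichlet pair* on $\Omega$ consists of two functions $f,g\in\Gamma_0(\mathcal H)$, finite on $\overline\Omega$, such that
$$s_f=s_g\ \text{ in }\Omega,\qquad f=g\ \text{ on }\operatorname{bd}\Omega.$$
The pair is *trivial* if $f=g$ on $\overline\Omega$.

We require finite boundary values because infinite ones may carry no information, as $-\log(1-x^2)\pm y$ shows on the strip $]-1,1[\times\mathbb R$. We consider two conditions on $\Omega$.

- **(A)** There are $e\in\operatorname{int}C$ and $c\in\mathbb R$ such that $\{x\in\overline\Omega:\langle e,x\rangle\le c\}$ is unbounded.
- **(B)** The set $\operatorname{int}C$ contains two orthogonal vectors.

**Lemma 2.1** *Condition* (B) *holds if and only if $\langle e,d\rangle\le0$ for some $e\in\operatorname{int}C$ and $d\in C\setminus\{0\}$. It implies* (A)*. If* (A) *holds and* (B) *fails, then $x_k/\|x_k\|\rightharpoonup0$ for every sequence in the set appearing in* (A) *with $\|x_k\|\to+\infty$. In particular,* (A) *and* (B) *are equivalent in finite dimension.*

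*Proof* Suppose that $e,d$ are as stated. Replacing $e$ by $e-\varepsilon d$ with $\varepsilon>0$ small, we may assume $\langle e,d\rangle<0$. Then $d-\|e\|^{-2}\langle e,d\rangle e$ lies in $\operatorname{int}C$ and is orthogonal to $e$. The converse is immediate, and a ray in $\overline\Omega$ with direction $d$ gives (A).

For a sequence as in the statement, every weak cluster point $d$ of $(x_k/\|x_k\|)$ lies in $C$ and satisfies $\langle e,d\rangle\le0$. If (B) fails, then $d=0$. □

The two conditions differ in infinite dimension. Let $K=\{y\in\ell^2:|y_k|\le k\text{ for all }k\}$ and $\Omega=\{(t,y):t>d_K(y)\}$. Since $d_K(\tau y)/\tau\to\|y\|$ as $\tau\to+\infty$, we have $C=\{t\ge\|y\|\}$, and (B) fails. However, (A) holds because $\overline\Omega$ contains $\{0\}\times K$.

We close this section with the planar example, which has an explicit formula.

**Theorem 2.2** *Suppose that $\dim\mathcal H=2$ and* (B) *holds. Then $\Omega$ carries a nontrivial Dirichlet pair of functions that are Lipschitz on $\mathcal H$ and have the same slope on all of $\mathcal H$.*

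*Proof* Choose orthonormal coordinates with $(1,0),(0,-1)\in\operatorname{int}C$. Then $\Omega=\{(x,y):y<h(x)\}$ for a finite concave function $h$. For some $m\in\,]0,1[$, both $(1,m)$ and $(-m,-1)$ belong to $C$. Hence the left derivative $k$ of $h$ is nonincreasing with values in $[m,1/m]$. Define
$$f_\pm(x,y)=\int_0^x\frac{d\tau}{k(\tau)}+y\pm m^2\,(y-h(x)).$$
On $[m,1/m]$, both maps $k\mapsto 1/k\mp m^2k$ are nonnegative and nonincreasing. Therefore $f_\pm$ is convex, Lipschitz and nondecreasing in $x$, and
$$\partial f_\pm(x,y)^\circ=\Big(\frac1{k(x)}\mp m^2k(x),\ 1\pm m^2\Big).$$
For either sign, the squared norm of this vector is $k(x)^{-2}+m^4k(x)^2+1+m^4$. Finally, $f_+-f_-=2m^2(y-h(x))$ vanishes exactly on $\operatorname{bd}\Omega$. □

These planar functions differ on both sides of $\operatorname{bd}\Omega$. The statements in the abstract and the introduction that our examples *coincide outside* the domain or cone must therefore be restricted to $\dim\mathcal H\ge3$. In the plane, we prove coincidence on the boundary only. The characterization of the domains is unaffected.

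## 3 Determination without boundedness from below

Let $(f,g)$ be a Dirichlet pair. We may assume that both functions equal $+\infty$ outside $\overline\Omega$. Put $\Phi=f+g$, and put $\Psi=f-g$ on $\overline\Omega$. For $x\in\overline\Omega$, let $t\mapsto S_tx$ be the trajectory of $\Phi$ starting at $x$. Both $f$ and $g$ are locally Lipschitz in $\Omega$, where we write
$$p_x=\partial f(x)^\circ,\qquad q_x=\partial g(x)^\circ,\qquad s(x)=\|p_x\|=\|q_x\|.$$

Minimal subgradients are not additive in general, which is why [13] uses a partial regularization of $\Phi$. They are additive when the slopes agree on an open set.

**Lemma 3.1** *For $x\in\Omega$ and $\alpha,\beta>0$, one has $\partial(\alpha f+\beta g)(x)^\circ=\alpha p_x+\beta q_x$.*

*Proof* Let $x_\lambda=J^f_\lambda x$, which lies in $\Omega$ for small $\lambda$. By (2), $\|q_{x_\lambda}\|\le\|q_x\|$. Every weak cluster point of $q_{x_\lambda}$ as $\lambda\downarrow0$ belongs to $\partial g(x)$, so $q_{x_\lambda}\rightharpoonup q_x$.

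For $\xi'\in\partial g(x)$, monotonicity gives $\langle\xi'-q_{x_\lambda},(x-x_\lambda)/\lambda\rangle\ge0$. In the limit, $\langle\xi'-q_x,p_x\rangle\ge0$. Also $\langle\xi'-q_x,q_x\rangle\ge0$, by minimality of $q_x$. Thus $\zeta=\alpha p_x+\beta q_x$ satisfies $\langle\xi'-q_x,\zeta\rangle\ge0$.

By symmetry, $\langle\xi-p_x,\zeta\rangle\ge0$ for $\xi\in\partial f(x)$. Hence $\langle\alpha\xi+\beta\xi'-\zeta,\zeta\rangle\ge0$, and the sum rule gives the conclusion. □

**Lemma 3.2** *Let $x_0\in\overline\Omega$.*

1. *If $\Psi(x_0)>0$, the trajectory $y$ of $g$ starting at $x_0$ remains in $\Omega$, and $\Psi(y(t))\ge\Psi(x_0)$ for all $t\geq 0$.*
2. *$\Psi(S_tx_0)=\Psi(x_0)$ for all $t\ge0$.*
3. *If $\Psi(x_0)\ne0$, then $S_tx_0\in\Omega$ and $s(S_tx_0)\le s(x_0)$ for all $t\ge0$.*

*Proof* 1. While $y$ remains in $\Omega$, we have $(\Psi\circ y)'=\|q_y\|^2-\langle p_y,q_y\rangle\ge0$ almost everywhere. Suppose that $y$ first meets $\operatorname{bd}\Omega$ at a time $\tau$. By (S.ii), $g\circ y$ is continuous and
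$$f(y(\tau))\ge f(y(t))-s(x_0)\|y(\tau)-y(t)\|\qquad(t<\tau).$$
Thus $\Psi(y(\tau))\ge\Psi(x_0)>0$, contrary to the boundary condition.

2. Along $x(t)=S_tx_0$, the functions $f$ and $g$ are lower semicontinuous and their sum is continuous. Hence $\Psi\circ x$ is continuous. Wherever it is nonzero, the trajectory lies in $\Omega$, and Lemma 3.1 gives
$$(\Psi\circ x)'=-\langle p_x-q_x,p_x+q_x\rangle=0\quad\text{a.e.}$$
A continuous function on an interval that is locally constant wherever it is nonzero is constant.

3. The trajectory stays in $\Omega$ by part 2. Since $s$ is lower semicontinuous, it suffices to show that each $z\in\Omega$ satisfies $s(S_\tau z)\le s(z)$ for all small $\tau>0$. We use the classical approximation by alternating resolvents.

Put $\ell=s(z)$, and let $f,g$ be $M$-Lipschitz on $z+\rho\mathbb B\subset\Omega$. Fix $\tau>0$ with $2\ell\tau<\rho$. For $\lambda=\tau/n$, define
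$$z_0=z,\qquad w_k=J^f_\lambda z_k,\qquad z_{k+1}=J^g_\lambda w_k\qquad(0\le k<n).$$
By (2) and induction, each step has length at most $\lambda\ell$, all these points lie in $z+\rho\mathbb B$, and their slopes are at most $\ell$.

Let $z^\lambda$ be the piecewise affine curve with $z^\lambda(k\lambda)=z_k$. On $]k\lambda,(k+1)\lambda[$, the vector $-\dot z^\lambda$ is the sum of an element of $\partial f(w_k)$ and an element of $\partial g(z_{k+1})$, each of norm at most $\ell$. Both base points are within $2\lambda\ell$ of $z^\lambda(t)$. Therefore
$$\Phi(y)\ge\Phi(z^\lambda(t))-\langle\dot z^\lambda(t),y-z^\lambda(t)\rangle-4\lambda\ell(M+\ell)\qquad\text{for all }y.$$
Take $y=S_tz$ and add the subgradient inequality for $\Phi$ at $S_tz$. This gives
$$\frac12\frac d{dt}\|z^\lambda(t)-S_tz\|^2\le4\lambda\ell(M+\ell).$$
Thus $z^\lambda(\tau)\to S_\tau z$ as $n\to\infty$, and $s(S_\tau z)\le\ell$. □

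The next proposition shows that a nontrivial pair forces a ball of definite size into the recession cone.

**Proposition 3.1** *Suppose that $\Psi(x_0)>0$ for some $x_0$. Set $q=c_g$ and $p=c_\Phi-c_g$. Then:*

1. *$p\in\overline{\partial f(\mathcal H)}$, $\|p\|=\|q\|$ and $p\ne q$;*
2. *$\Psi$ is $\|p-q\|$-Lipschitz on $\overline\Omega$;*
3. *for every $\xi\in\overline{\partial f(\mathcal H)}$,*
$$\|h\|<\frac{\|q\|^2-\langle\xi,q\rangle}{\|p-q\|}\quad\Longrightarrow\quad -q+h\in\operatorname{int}C. \tag{4}$$

*In particular, $-q\in\operatorname{int}C$.*

*Proof* Let $y$ be the trajectory of $g$ from $x_0$. By Lemma 3.2 and (S.iii), it stays in $\Omega$ and
$$\varepsilon_T:=\big(s(y(T))^2-\|q\|^2\big)^{1/2}\to0\qquad(T\to+\infty).$$
Fix $T$ and put $x(t)=S_t\,y(T)$. Lemma 3.2 and (3) give $\|q_{x(t)}-q\|\le\varepsilon_T$ for all $t$. By Lemma 3.1 and (S.iii), $p_{x(t)}+q_{x(t)}\to p+q$. Hence $\limsup_t\|p_{x(t)}-p\|\le\varepsilon_T$. Since $T$ is arbitrary, $p\in\overline{\partial f(\mathcal H)}$ and $\|p\|=\|q\|$.

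Let $z\in\overline\Omega$. The quantities
$$f(S_tz)-f(x(t))-\langle p_{x(t)},S_tz-x(t)\rangle,\qquad g(S_tz)-g(x(t))-\langle q_{x(t)},S_tz-x(t)\rangle$$
are nonnegative. For $t>0$, their sum is at most
$$\langle\partial\Phi(S_tz)^\circ-\partial\Phi(x(t))^\circ,\ S_tz-x(t)\rangle,$$
which tends to zero by (S.i) and (S.iii). Thus both quantities tend to zero. Subtracting them and using Lemma 3.2, we obtain
$$\Psi(z)-\Psi(y(T))=\lim_{t\to+\infty}\langle p_{x(t)}-q_{x(t)},S_tz-x(t)\rangle.$$
Apply this to two points $z,z'\in\overline\Omega$. By (S.i),
$$|\Psi(z)-\Psi(z')|\le(\|p-q\|+2\varepsilon_T)\|z-z'\|.$$
Letting $T\to+\infty$ proves part 2. Since $\Psi(x_0)>0$ and $\Psi$ vanishes on the nonempty set $\operatorname{bd}\Omega$, we also get $p\ne q$.

If $\xi\in\partial f(z)$, then $f(y(t))\ge f(z)+\langle\xi,y(t)-z\rangle$. Thus (S.iii) gives
$$\liminf_{t\to+\infty}\frac{\Psi(y(t))}t\ge\|q\|^2-\langle\xi,q\rangle,$$
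and this inequality extends to all $\xi\in\overline{\partial f(\mathcal H)}$. By part 2, the open ball of center $y(t)$ and radius $\Psi(y(t))/\|p-q\|$ misses $\operatorname{bd}\Omega$, so it lies in $\Omega$.

For $h$ as in (4), it follows that $y(t)+th\in\Omega$ for large $t$. Dividing by $t$ gives $-q+h\in C$. The set of such $h$ is open, which proves (4). For $\xi=p$, the bound in (4) equals $\|p-q\|/2>0$. □

We next prove a maximum principle. As in [11], Ekeland's principle takes the place of a flow. Here it is applied in the ascending direction.

**Lemma 3.3** *Suppose that $\Psi(x_0)>0$, and that some $q\in\mathcal H$ and $\gamma>0$ satisfy $\langle\xi,q\rangle\ge\gamma$ for all $\xi\in\partial f(\Omega)$. If $K$ is a closed convex cone containing $\partial f(\Omega)$, then $X=\overline\Omega\cap(x_0+K)$ is unbounded.*

*Proof* Suppose that $X$ is bounded. The function $f$ is bounded above on a ball $x_0+\rho\mathbb B$, and it is bounded below on $X+\mathbb B$ because it has an affine minorant. Testing the subgradient inequality at $x_0+\rho\xi/\|\xi\|$, we find $c\ge0$ such that
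$$\langle\xi,x-x_0\rangle\ge\rho\|\xi\|-c\qquad\text{for }x\in\Omega\cap(X+\mathbb B),\ \xi\in\partial f(x).$$
With $o=x_0-(c/\gamma)q$, the same $x$ and $\xi$ satisfy
$$\langle\xi,x-o\rangle\ge\rho\|\xi\|. \tag{5}$$

Choose $\eta>0$ with $\frac\eta2\sup_X\|x-o\|^2<\Psi(x_0)$, and set $F=\Psi+\frac\eta2\|\cdot-o\|^2$. By Proposition 3.1, $F$ is continuous and bounded on the closed set $X$. Ekeland's principle [9] gives $\bar x\in X$ with $F(\bar x)\ge F(x_0)$ and
$$F(x)\le F(\bar x)+\tfrac12\eta\rho\|x-\bar x\|\qquad\text{for all }x\in X. \tag{6}$$
Then $\Psi(\bar x)>0$, so $\bar x\in\Omega$.

Let $\ell=\lim_{r\downarrow0}\sup_{\bar x+r\mathbb B}s$, which is finite. Choose $\lambda>0$ such that $\bar x+\lambda\mathbb B\subset\Omega$ and $s\le\ell+\eta\rho/4$ on this ball. Choose $x_k\to\bar x$ with $s(x_k)\to\ell$. The vectors $p_{x_k}$ are nonzero, and
$$y_k=\bar x+\lambda p_{x_k}/\|p_{x_k}\|\in X.$$
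The subgradient inequalities for $f$ at $x_k$ and for $g$ at $y_k$ give
$$f(y_k)\ge f(\bar x)+\lambda\ell+o(1),\qquad g(y_k)\le g(\bar x)+\lambda(\ell+\eta\rho/4).$$
By (5), $\frac12\|y_k-o\|^2\ge\frac12\|\bar x-o\|^2+\lambda\rho+o(1)$. Hence $F(y_k)\ge F(\bar x)+\frac34\eta\rho\lambda+o(1)$, contradicting (6). □

**Theorem 3.1** *If* (A) *fails, every Dirichlet pair on $\Omega$ is trivial. If* (B) *fails, every Dirichlet pair of functions Lipschitz on $\Omega$ is trivial.*

*Proof* Let $(f,g)$ be nontrivial. Exchanging the functions if necessary, assume $\Psi(x_0)>0$, and take $p,q$ from Proposition 3.1. Note that $q\ne0$.

Suppose first that $\langle\xi,q\rangle<0$ for some $\xi\in\partial f(\Omega)$. Put $\beta=\min\{\langle\xi,q\rangle,\langle p,q\rangle\}<0$. Since $\|p-q\|^2\le2(\|q\|^2-\beta)$, formula (4) shows that $\operatorname{int}C$ contains the open ball of center $-q$ and radius
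$$\sqrt{(\|q\|^2-\beta)/2}>\|q\|/\sqrt2.$$
For a unit vector $a\perp q$, this ball contains the orthogonal vectors $(-q\pm\|q\|a)/2$. Thus (B) holds, and so does (A).

Otherwise, $\langle\xi,q\rangle\ge0$ on $\partial f(\Omega)$. By Lemma 3.1,
$$\tilde f=(3f+g)/4,\qquad\tilde g=(f+3g)/4$$
form a Dirichlet pair with difference $\Psi/2$. By (3), $\langle\xi,q\rangle\ge\gamma:=\|q\|^2/4$ on $\partial\tilde f(\Omega)$. Lemma 3.3, applied to this pair with $K=\{h:\langle h,q\rangle\ge0\}$, gives (A) with $e=-q$.

If $f$ and $g$ are $M$-Lipschitz on $\Omega$, we may instead take $K=\{h:\langle h,q\rangle\ge(\gamma/M)\|h\|\}$. Choose $x_k\in\overline\Omega\cap(x_0+K)$ with $\|x_k\|\to+\infty$. A weak cluster point $d$ of $(x_k-x_0)/\|x_k-x_0\|$ belongs to $C$ and satisfies $\langle d,-q\rangle\le-\gamma/M$. Lemma 2.1 now gives (B). □

**Corollary 3.1** *If $\Omega$ is not a half-space and one member of a Dirichlet pair is bounded from below on $\Omega$, then the pair is trivial.*

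*Proof* Otherwise, we may assume $\Psi(x_0)>0$. Along $S_tx_0$, the function $\Phi=2f-\Psi(x_0)=2g+\Psi(x_0)$ is bounded from below. Thus $c_\Phi=0$ and $p=-q$. By (4), $C$ contains the open ball of center $-q$ and radius $\|q\|$. Hence $C$ contains a half-space, and $\Omega$ is a half-space. □

**Remark 3.1** The statement of [13, Theorem 4.1] imposes a lower bound on only one function, while its proof applies the comparison principle in both directions. The pair $\pm\langle e,\cdot\rangle$ on $\{\langle e,\cdot\rangle>0\}$ shows that the statement should be read with both functions bounded from below. By Corollary 3.1, for finite boundary values this distinction matters only on half-spaces.

## 4 Failure of determination and the main theorem

Let $Q$ be closed and convex, and let $0<\eta\le1/100$. We call $(z,x)$ an *$\eta$-step from $Q$* if $z\in Q$ and either $x=z$, or the direction $d=(x-z)/\|x-z\|$ lies within distance $\eta$ of $N_Q(z)$. Steps have two elementary properties.

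- (N.1) $\|x-z\|\le2d_Q(x)$.
- (N.2) If $x\ne z$ and $N_Q(z)\subset\mathbb R_+a$ for a unit vector $a$, then $N_Q(z)\ne\{0\}$ and $\|d-a\|\le2\eta$.

For (N.1), note that every $y\in Q$ satisfies $\langle d,y-z\rangle\le\eta\|y-z\|$, whence $\|x-z\|\le\|x-y\|+\eta(\|x-y\|+\|x-z\|)$. For (N.2), note that $\|d-\lambda a\|\le\eta$ with $\lambda\ge0$ forces $|\lambda-1|\le\eta$.

The following lemma reduces the construction of examples to a geometric problem. Its proof iterates the classical Pasch–Hausdorff envelope [2, Chapter 12].

**Lemma 4.1** *Let $e,b$ be orthonormal, let $\varepsilon>0$, and let $\sigma$ be the reflection in $b^\perp$. Let $Q_0\subset Q_1\subset\cdots$ be nonempty $\sigma$-invariant closed convex sets with union $\mathcal H$, such that $Q_0+e+\varepsilon b\subset Q_0$. Let $\eta_k\in\,]0,1/100]$.*

*Then there are distinct convex continuous functions $f,g:\mathcal H\to\mathbb R$, with $s_f=s_g$ on $\mathcal H$, having the following property. If $x\in Q_n$ and $f(x)\ne g(x)$, there is a chain*
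$$z_0,\dots,z_n=x,\qquad z_k\in Q_k\setminus b^\perp,$$
*in which each $(z_k,z_{k+1})$ is an $\eta_k$-step from $Q_k$.*

*The functions are Lipschitz if some $Q_n$ equals $\mathcal H$, and positively homogeneous if all the $Q_k$ are cones.*

*Proof* Put $M_0=\|e+\varepsilon b\|$ and $M_{k+1}=M_k/\eta_k$. Define
$$f_0(x)=-\langle e+\varepsilon b,x\rangle,\qquad f_{k+1}(x)=\min_{z\in Q_k}\{f_k(z)+M_{k+1}\|x-z\|\}. \tag{7}$$
By induction, $f_k$ is convex and $M_k$-Lipschitz. The minimum is attained, since the objective is convex, continuous and coercive. Moreover, $f_{k+1}\ge f_k$, with equality on $Q_k$.

Thus $f=\sup_kf_k$ agrees with $f_k$ on $Q_k$. It is finite, convex and lower semicontinuous, hence continuous. Put $g=f\circ\sigma$. The functions $f_k\circ\sigma$ satisfy the same recursion as the $f_k$. We have $f=g$ on $b^\perp$, while $f-g=-2\varepsilon\langle b,\cdot\rangle$ is nonconstant on $Q_0$.

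Let $k$ be the first index with $x\in Q_k$. Since $f\ge f_k$ with equality at $x$, formula (1) gives $s_f(x)\le M_k$. There is also a point $z\ne x$ with $f(x)-f(z)=M_k\|x-z\|$: take $z=x+e+\varepsilon b$ if $k=0$, and a minimizer defining $f_k(x)$ otherwise. Hence $s_f(x)=M_k$. By the symmetry of the sets, $s_g(x)=M_k$ too.

We construct the chain backwards. Let $x\in Q_{k+1}$ with $f(x)\ne g(x)$. If $x\in Q_k$, take $x$ as its own predecessor. Otherwise assume $f(x)<g(x)$, the other case being symmetric, and let $z$ be a minimizer in (7). Then
$$f(z)+M_{k+1}\|x-z\|=f(x)<g(x)\le g(z)+M_{k+1}\|x-z\|,$$
so $f(z)<g(z)$. The optimality condition is
$$M_{k+1}\frac{x-z}{\|x-z\|}\in\partial f_k(z)+N_{Q_k}(z).$$
Since $f_k$ is $M_k$-Lipschitz, $(z,x)$ is an $\eta_k$-step from $Q_k$. All points obtained in this way satisfy $f\ne g$, so they avoid $b^\perp$. The last assertions follow from (7). □

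We now describe three sets that keep every such chain near an axis. For orthonormal vectors $e,a$, write
$$x=t(x)e+r(x)a+w(x),\qquad w(x)\perp e,a.$$
For $0<\kappa\le1$, define the nested closed convex cones
$$\begin{aligned}G_0(a)&=\{r\le0,\ 4\|w\|\le\kappa t+r\},\\ G_1(a)&=\{r\le0,\ \|w\|+r\le\kappa t\},\\ G_2(a)&=\{r\le0\}.\end{aligned}$$
Observe that
$$\|x-t(x)e\|\le\kappa t(x)\qquad\text{for }x\in G_0(a). \tag{8}$$

**Lemma 4.2** *Let $m\in\{0,1,2\}$ and $z_i\in G_i(a)$ for $0\le i\le m$. Suppose that $w(z_0)\ne0$, and that $(z_i,z_{i+1})$ is a $\frac1{100}$-step from $G_i(a)$ for $i<m$. Then $t_0:=t(z_0)>0$ and*
$$\|z_m-t_0e\|\le15\kappa t_0.$$

*Proof* By (8), $t_0>0$ and $\|z_0-t_0e\|\le\kappa t_0$. The systems defining $G_0(a)$ and $G_1(a)$ satisfy Slater's condition, so their normal cones are generated by subgradients of the active constraints.

Suppose $m\ge1$. Put $\omega=w(z_0)/\|w(z_0)\|$ and $\ell=\langle\omega+a-\kappa e,\cdot\rangle$. This linear form has norm at most $\sqrt3$, is nonpositive on $G_1(a)$, and satisfies $-\ell(z_0)\le2\kappa t_0$. Every normal to $G_0(a)$ at $z_0$ has the form
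$$\nu=\alpha a+\beta(4\omega-a-\kappa e),\qquad\alpha,\beta\ge0,$$
and therefore $\ell(\nu)=\alpha+(3+\kappa^2)\beta\ge\frac23\|\nu\|$. If $z_1\ne z_0$, the direction $d$ of the first step thus satisfies
$$\ell(d)\ge\tfrac23\cdot\tfrac{99}{100}-\tfrac{\sqrt3}{100}\ge\tfrac12.$$
Since $\ell(z_1)\le0$, we get $\|z_1-z_0\|\le4\kappa t_0$. In particular, $|r(z_1)|\le5\kappa t_0$.

Suppose $m=2$. Every normal to $G_1(a)$ has the form
$$\nu=\alpha a+\beta(\omega'+a-\kappa e),\qquad\alpha,\beta\ge0,\quad\omega'\perp e,a,\quad\|\omega'\|\le1.$$
Hence $r(\nu)\ge\|\nu\|/\sqrt3$. If $z_2\ne z_1$, the direction $d$ of the second step satisfies $r(d)\ge\frac{99}{100\sqrt3}-\frac1{100}\ge\frac12$. Since $r(z_2)\le0$, we get $\|z_2-z_1\|\le10\kappa t_0$. Adding the estimates completes the proof. □

For a unit vector $u$ and $\delta>0$, let $K_\delta(u)=\mathbb R_+(u+\delta\mathbb B)$.

**Theorem 4.1** *Let $\dim\mathcal H\ge3$, let $e,a$ be orthonormal, and let $0<\delta\le1$. There are two distinct Lipschitz sublinear functions on $\mathcal H$ that have the same slope everywhere and coincide outside $K_\delta(e)+K_\delta(a)$.*

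*Proof* Choose a unit vector $b\perp e,a$. Put $\kappa=\delta/15$, $\varepsilon=\kappa/4$ and $\eta_k=\delta/100$. Since $e+\varepsilon b\in G_0(a)$, Lemma 4.1 applies with $Q_i=G_i(a)$ for $i\le2$ and $Q_k=\mathcal H$ for $k\ge3$.

If $f(x)\ne g(x)$, take a chain $z_0,z_1,z_2,z_3=x$. As $z_0\notin b^\perp$, we have $w(z_0)\ne0$. Lemma 4.2 gives $z_2\in K_\delta(e)$, and (N.2) gives $x-z_2\in K_\delta(a)$. □

When (A) holds and (B) fails, no recession direction can play the role of $a$. We then repeat the construction at infinitely many scales, changing the direction $a$ each time.

**Lemma 4.3** *Let $e,b$ be orthonormal and $0<\delta\le1$. Put $\kappa=10^{-6}\delta$ and $L=2000/\kappa$. Let $(a_j)_{j\ge0}$ be unit vectors orthogonal to $e$ and $b$, with $\langle a_j,a_{j+1}\rangle\ge1/3$. Let $\Sigma$ be the set of finite sums $\sum_j\lambda_ja_j$ with $0\le\lambda_j\le8L^{j+1}$.*

*Then there are two distinct convex continuous functions on $\mathcal H$ that have the same slope everywhere and coincide outside*
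$$K_\delta(e)+(L+1)\mathbb B+\Sigma.$$

*Proof* **Step 1: the sets.** Put $\varepsilon=\kappa/4$, and let $P$ be the convex cone generated by $e\pm\varepsilon b$. Write $U(R)=\{d_P\le R\}$. For $j\ge0$ and $i\in\{0,1,2\}$, define
$$R_j=L^j,\qquad o_j=R_ja_j-\frac{60R_j}\kappa\,e,\qquad Q_{3j+i}=\big(o_j+G_i(a_j)\big)\cap U(R_{j+1}).$$
Let $D_j=o_j+G_2(a_j)=\{\langle a_j,\cdot\rangle\le R_j\}$. Since $a_j\perp P$,
$$|\langle a_j,x\rangle|\le R_j\qquad\text{on }U(R_j). \tag{9}$$

A point $x\in U(9R_j)$ can be written as $\tau(e+\varepsilon'b)+h$, with $\tau\ge0$, $|\varepsilon'|\le\varepsilon$ and $\|h\|\le9R_j$. The coordinates of $x-o_j$ relative to $e,a_j$ then satisfy
$$\kappa t\ge\kappa\tau+51R_j,\qquad|r|\le10R_j,\qquad4\|w\|\le\kappa\tau+36R_j.$$
Thus the inequalities involving $w$ in the definitions of $G_0(a_j)$ and $G_1(a_j)$ are strict at $x-o_j$. Since $9R_j<R_{j+1}$, we obtain:

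(∗) Near each point of $U(9R_j)$, the sets $Q_{3j}$, $Q_{3j+1}$ and $Q_{3j+2}$ coincide with $D_j$.

By (9) and (∗), $U(R_j)\subset Q_{3j}$. Hence the sets $Q_k$ are nested, contain $P$, and cover $\mathcal H$. They are symmetric with respect to $b^\perp$, and $e+\varepsilon b$ is a recession direction of $Q_0$. Apply Lemma 4.1 with $\eta_k=L^{-k-1}$.

Let $f(x)\ne g(x)$. Choose $J$ with $x\in U(R_J)$, and take a chain $z_0,\dots,z_{3J+2}=x$. We call $z_{3j},z_{3j+1},z_{3j+2}$ the points of *stage $j$*, and we put $\tau_j=\langle e,z_{3j}\rangle$.

**Step 2: estimates within a stage.** Let $z_k$ be a point of stage $j$, and suppose that all earlier points of that stage satisfy $d_P<R_{j+1}$. At those points the constraint $U(R_{j+1})$ does not affect the normal cones, so Lemma 4.2 applies after translation by $-o_j$. It gives
$$\tau_j>-60R_j/\kappa,\qquad\|z_k-\tau_je\|\le901R_j+15\kappa\tau_j. \tag{10}$$

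Call stage $j$ *saturated* if one of its points satisfies $d_P=R_{j+1}$. In that case, (10) holds at the first such point $z_k$. If $\tau_j\le0$, it gives $\|z_k\|\le961R_j/\kappa<R_{j+1}$, which is impossible. Hence $\tau_je\in P$ and $R_{j+1}\le901R_j+15\kappa\tau_j$. Since $901R_j\le R_{j+1}/2$, it follows that $R_{j+1}\le30\kappa\tau_j$.

At most two steps remain in the stage, and each has length at most $2R_{j+1}$ by (N.1). Therefore every saturated stage satisfies
$$\|z_{3j+2}-\tau_je\|\le150\kappa\tau_j,\qquad\langle e,z_{3j+2}\rangle\ge\frac{\tau_j}2\ge\frac{R_{j+1}}{60\kappa}. \tag{11}$$

**Step 3: the first stage that ends inside its tube.** Let $m$ be the first index with $d_P(z_{3m+2})<R_{m+1}$. It exists by the choice of $J$. We claim that
$$z_{3m+2}\in K_\delta(e)+L\mathbb B. \tag{12}$$
If stage $m$ is saturated, this follows from (11). Otherwise, (10) holds for $z_{3m+2}$. For $m=0$, it gives $z_2\in K_\delta(e)+901\mathbb B$ when $\tau_0\ge0$, and $\|z_2\|\le961/\kappa$ when $\tau_0<0$. Either way, (12) holds.

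It remains to treat an unsaturated stage $m\ge1$. Stage $m-1$ is saturated, so (11) gives $\langle e,z_{3m-1}\rangle\ge R_m/(60\kappa)$. Let $z'$ be a point of the segment $[z_{3m-1},z_{3m}]$ with $t':=\langle e,z'\rangle\ge0$. Since $z'\in Q_{3m}$, formula (8) yields
$$d_P(z')\le\|z'-t'e\|\le61R_m+\kappa t'.$$
The pair $(z_{3m-1},z')$ is also a step from $Q_{3m-1}$. By (N.1),
$$\frac{R_m}{60\kappa}\le t'+2(61R_m+\kappa t')\le2t'+\frac{R_m}{120\kappa}.$$
Thus $t'\ge R_m/(240\kappa)$. In particular, $\langle e,\cdot\rangle$ does not vanish on the segment, so it is positive there, and $\tau_m\ge R_m/(240\kappa)$. Now (10) gives
$$\|z_{3m+2}-\tau_me\|\le(901\cdot240+15)\kappa\tau_m\le\delta\tau_m,$$
which proves (12).

**Step 4: the later stages.** Let $m<j\le J$, and assume inductively that $d_P(z_{3j-1})<R_j$. The normal cone to $Q_{3j-1}$ at $z_{3j-1}$ is then contained in $\mathbb R_+a_{j-1}$. By (N.2),
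$$z_{3j}-z_{3j-1}=\lambda_{j-1}d,\qquad\lambda_{j-1}\ge0,\quad\|d\|=1,\quad\|d-a_{j-1}\|\le2L^{-3j}.$$
We have $\langle a_j,d\rangle\ge1/4$. Together with (9) and $z_{3j}\in D_j$, this gives $\lambda_{j-1}\le8R_j$. Hence $z_{3j}\in U(9R_j)$.

By (∗) and (N.2), a nonzero step from $Q_{3j}$ or $Q_{3j+1}$ at this point would start on $\operatorname{bd}D_j$ and leave $D_j$. All points of stage $j$ lie in $D_j$, so $z_{3j+2}=z_{3j+1}=z_{3j}$. In particular $d_P(z_{3j+2})<R_{j+1}$, and the induction continues.

Summing over these stages,
$$\Big\|x-z_{3m+2}-\sum_{j=m+1}^J\lambda_{j-1}a_{j-1}\Big\|\le\sum_{j\ge1}16L^{-2j}\le1.$$
Together with (12), this proves the lemma. □

**Theorem 4.2** *Let $\dim\mathcal H\ge2$, and let $\Omega\ne\mathcal H$ be a nonempty open convex set.*

1. *There is a nontrivial Dirichlet pair on $\Omega$ if and only if* (A) *holds.*
2. *There is a nontrivial Dirichlet pair of functions Lipschitz on $\Omega$ if and only if* (B) *holds.*

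*In finite dimension, the two conditions are equivalent. In both parts, the functions can be chosen finite and continuous on $\mathcal H$, with equal slopes on all of $\mathcal H$. If $\dim\mathcal H\ge3$, they can also be chosen to coincide outside $\Omega$.*

*Proof* Necessity is Theorem 3.1, and the equivalence in finite dimension is Lemma 2.1.

Suppose that (B) holds. The planar case is Theorem 2.2. If $\dim\mathcal H\ge3$, choose orthonormal $e,a\in\operatorname{int}C$ and $\delta\in\,]0,1]$ with $K_\delta(e)+K_\delta(a)\subset C$. Translate the functions of Theorem 4.1 by a point $x_0\in\Omega$. They then coincide outside $x_0+C\subset\Omega$.

Suppose now that (A) holds and (B) fails. After a translation, $\rho\mathbb B\subset\Omega$ for some $\rho>0$. Normalize the vector $e$ in (A), choose a unit vector $b\perp e$, and fix $\delta\in\,]0,1]$ with $K_\delta(e)\subset C$. Let $L$ be as in Lemma 4.3.

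By Lemma 2.1, there are $x_k\in\overline\Omega$ with $\|x_k\|\to+\infty$ and $x_k/\|x_k\|\rightharpoonup0$. The projection $h_k$ of $x_k$ onto $\operatorname{span}\{e,b\}$ therefore satisfies $\|h_k\|=o(\|x_k\|)$. The points
$$y_k=\frac{\rho}{\rho+\|h_k\|}(x_k-h_k)$$
are convex combinations of $x_k$ and a point of $\rho\mathbb B$, so they belong to $\overline\Omega$. They are orthogonal to $e$ and $b$, their norms tend to infinity, and $y_k/\|y_k\|\rightharpoonup0$.

Among these directions we can thus select unit vectors $(u_j)_{j\ge0}$ such that
$$|\langle u_i,u_j\rangle|\le\tfrac1{20}\quad(i\ne j),\qquad 2^{j+5}L^{j+1}u_j\in\overline\Omega.$$
Put $a_j=(u_j+u_{j+1})/\|u_j+u_{j+1}\|$. Then
$$\langle a_j,a_{j+1}\rangle\ge\frac{17/20}{21/10}>\frac13.$$
Since $\|u_j+u_{j+1}\|\ge1$ and $0\in\Omega$, convexity gives $2^{j+4}L^{j+1}a_j\in\overline\Omega$. Every element of the set $\Sigma$ of Lemma 4.3 is a convex combination of these points and $0$, the $j$-th point having weight at most $2^{-j-1}$. Hence $\Sigma\subset\overline\Omega$.

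Finally, choose $\tau>0$ with $\tau e+(L+1)\mathbb B\subset\operatorname{int}C$, and translate the functions of Lemma 4.3 by $\tau e$. The set where they differ is nonempty and is contained in $\overline\Omega+\operatorname{int}C\subset\Omega$. □

The examples of this section have piecewise constant slopes, and our construction does not produce smooth functions. We do not know which domains carry a nontrivial Dirichlet pair of class $\mathcal C^1$. Theorem 3.1 shows that (A) remains necessary.
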